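\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The Price of Repetition:\\ Period Lower Bounds and PSPACE-Hardness\\ in Vector Clock Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the vector clock model of Chen, An, Niaparast, Ravi and Rudenko, a source produces updates forever and a matching of telephone calls is scheduled in every round. The cost is the worst value over time of an $\ell_p$-norm of the latencies. They showed that repeating a short schedule loses a factor of at most $2$. We ask how far this factor can be improved.

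For the multi-commodity version, which has many source-sink pairs, we show that $2$ is optimal for every $\ell_p$-norm, including the maximum and the average. There are $n$-node graphs of bounded degree on which a factor of $2-\eps$ requires period $2^{n^{\Omega(1)}}$. Moreover, approximating the optimum within $2-\eps$ is PSPACE-hard, while the gap problem for factor $2$ is in NP.

For a single root and the maximum latency, we show that the best factor attainable with polynomial periods is strictly between $1$ and $2$. A factor of $13/11-\eps$ requires period $2^{n^{\Omega(1)}}$ and is PSPACE-hard to achieve, and this also holds for all sufficiently large finite $p$. On the other hand, any broadcast schedule can be turned into a short periodic schedule that loses only $25/13+o(1)$. The case of a single root and the average latency remains open.
\end{abstract}

\section{Introduction}

A broadcast ends once its message has been delivered. Keeping a network informed about a changing source never ends, so a solution is an infinite object. Chen, An, Niaparast, Ravi and Rudenko~\cite{chen} introduced optimization problems of this second kind, building on the information latencies of Kossinets et al.~\cite{kossinets}. They proved that an optimal infinite schedule can be replaced by a short periodic one at the price of a factor $2$ in any $\ell_p$-norm~\cite[Theorem 5]{chen}. The same factor appears in their reduction from maximum latency to broadcast time~\cite[Theorem 6]{chen}.

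The loss arises where one copy of the short schedule ends and the next begins. One might hope to remove it by taking a longer period and joining the copies more carefully. We show that this is impossible. In some networks, every schedule that keeps the information nearly as fresh as possible must carry out an exponentially long computation.

\subsection{Vector Clock Models with One or Many Sources}

Let $G$ be an undirected graph on $n$ nodes. A \textbf{schedule} picks a matching of $G$ in each round $1,2,\dots$, where round $t$ ends at time $t$. It has \textbf{period} $P$ if rounds $t$ and $t+P$ use the same matching for all $t$.

A \textbf{demand} is a pair of nodes in the same component, called its source and its sink. An interval of rounds \textbf{serves} a demand if some path from the source to the sink has its edges used in increasing rounds of the interval. The \textbf{latency} of a demand at time $t$ is $t-t'$, where $t'$ is the largest time such that $(t',t]$ serves it, and $t'=0$ if there is no such time. Thus, for $t\ge1$, the latency at time $t+W$ is at most $W$ exactly when $(t,t+W]$ serves the demand.

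For a set $\D$ of demands with latencies $l^t_d$ and for $p\in[1,\infty]$, define
\[
\cost_p=\sup_{t\ge 0}\Big(\frac1{|\D|}\sum_{d\in\D}(l^t_d)^p\Big)^{1/p},
\]
taking the maximum latency when $p=\infty$. Let $\opt_p$ be the least cost of any schedule. With this normalization, $\cost_1\le\cost_p\le\cost_\infty$.

\begin{problem}[Rooted Vector Clock]
Given $G$ and a root $r$, minimize $\cost_p$ for the demands $(r,v)$, $v\in V(G)$. The root itself has latency $0$.
\end{problem}

The cases $p=\infty$ and $p=1$ are the problems MaxRVC and AvgRVC of~\cite{chen}. The following generalization is raised among the open problems of that paper.

\begin{problem}[Multi-Commodity Vector Clock]
Given $G$ and an arbitrary set $\D$ of demands, minimize $\cost_p$.
\end{problem}

In the rooted case, the \textbf{broadcast time} is the least length of a finite schedule that serves every demand once. It lies between $\log_2 n$ and $\opt_\infty$.

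\subsection{Our Contributions}

The factor $2$ of~\cite{chen} extends to arbitrary demands with the same proof and a polynomial period (Lemma~\ref{lem:two}). We prove three results on improving it.

\begin{enumerate}
\item \textbf{With many sources, the factor $2$ is optimal in every norm.} This is our main result.

\begin{theorem}\label{th:multi}
For every $\eps>0$ there are constants $L$ and $c>0$ such that the following hold for Multi-Commodity Vector Clock on graphs whose maximum degree is bounded in terms of $\eps$.
\begin{enumerate}[(a)]
\item It is PSPACE-hard to distinguish $\opt_\infty\le L$ from $\opt_1>(2-\eps)L$.
\item There are arbitrarily large instances with $\opt_\infty\le L$ in which every schedule of period less than $2^{n^c}$ has $\cost_1>(2-\eps)L$.
\end{enumerate}
\end{theorem}

The good case bounds the maximum and the bad case bounds the average, so the theorem applies to all $p$ at once. Part (b) needs no complexity assumption. Part (a) places a sharp threshold at $2$, since distinguishing $\opt_p\le L$ from $\opt_p>2L$ is in NP for integer or infinite $p$. In particular, unless $\mathrm{P^{NP}}=\mathrm{PSPACE}$, even an exact oracle for the one-shot problems does not give a $(2-\eps)$-approximation of the optimum.

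\item \textbf{With one root, a constant loss is unavoidable for large $p$.}

\begin{theorem}\label{th:rooted}
For every $\eps>0$ there are constants $p_0$ and $c>0$ such that the following hold for Rooted Vector Clock and every $p\in[p_0,\infty]$, in particular for MaxRVC.
\begin{enumerate}[(a)]
\item Given an instance and a number $L$, it is PSPACE-hard to distinguish $\opt_\infty\le L$ from $\opt_p>(\frac{13}{11}-\eps)L$.
\item There are arbitrarily large instances in which every schedule of period less than $2^{n^c}$ has $\cost_p>(\frac{13}{11}-\eps)\opt_\infty$.
\end{enumerate}
\end{theorem}

\item \textbf{With one root and the maximum latency, the factor $2$ can be beaten.} So Theorem~\ref{th:multi} does need more than one root.

\begin{theorem}\label{th:upper}
Given a broadcast schedule of length $B$ from the root, we can construct in polynomial time a MaxRVC schedule with period $36\lceil B/13\rceil$ and cost at most $25\lceil B/13\rceil$. On the other hand, for every $B$ there is a tree with broadcast time $B$ and $\opt_\infty\ge\frac{e}{e-1}B-1$.
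\end{theorem}

Hence an $\alpha$-approximation for broadcast time gives a $(\frac{25}{13}+o(1))\alpha$-approximation for MaxRVC, in place of $2\alpha$. Broadcast time can be computed exactly on trees~\cite{slater}, so the $2$-approximation of~\cite{chen} for MaxRVC on trees improves to $\frac{25}{13}+o(1)$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Vector clocks and broadcast.} The closest work is~\cite{chen}. It derives NP-hardness of approximating MaxRVC within $3/2-\eps$ from the broadcast hardness of Elkin and Kortsarz~\cite{ek}. Hardness inherited from broadcast concerns the difficulty of finding a good finite schedule, and it says nothing about whether a good periodic schedule exists. We know of no earlier period lower bound or PSPACE-hardness result for vector clock problems. The one-shot multi-commodity problem is studied in~\cite{iglesias}.

\paragraph{Perpetual scheduling.} In pinwheel scheduling~\cite{holte}, one task is performed per step and each task has a recurrence deadline. This problem was recently shown to be PSPACE-complete~\cite{fotakis}, but it has an approximation scheme~\cite{kleinberg}. Polyamorous scheduling~\cite{gasieniec} schedules matchings under recurrence requirements on single edges. PSPACE-hardness is also known for cyclic routing~\cite{ho}. For a mean-payoff model of periodic service, Kla\v{s}ka et al.~\cite{klaska} show that near-optimal periodic schedules are PSPACE-hard to construct, and so cannot have polynomial length unless $\mathrm{NP}=\mathrm{PSPACE}$. Our problems have a universal factor achievable by short periods, and the question is its exact value.

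\paragraph{Reconfiguration.} Hirahara and Ohsaka~\cite{ho-setcover} proved a sharp PSPACE threshold at factor $2$ for set cover reconfiguration. We borrow two devices from that area. The first is the encoding of a space-bounded computation by codes and PCPs of proximity~\cite{ho-pcrp,karthik}. The second is amplification by expanders, as used in~\cite{ho-setcover}. A reconfiguration sequence is required to reach a target, while a vector clock schedule has no target and may try to stand still. Our main task is to force it to advance even when it has almost twice the time it needs. We also use random hypergraphs of large girth, following Erd\H{o}s and Hajnal~\cite{erdos} and Feder and Vardi~\cite{feder}.

\section{What Short Periods Can Achieve}

We begin with the upper bounds. The first is the argument of~\cite[Theorem 5]{chen}, restated for arbitrary demands.

\begin{lemma}\label{lem:two}
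For every instance and every $p$, some schedule of period $P=4n|\D|+1$ has $\cost_p\le2\,\opt_p$. For fixed integer $p$ or $p=\infty$, distinguishing $\opt_p\le L$ from $\opt_p>2L$ is in NP.
\end{lemma}

\begin{proof}
Gathering and then broadcasting along a spanning forest takes at most $2n$ rounds. Repeating this shows $\opt_p\le4n$. So in an optimal schedule every latency $l^t_d$ is less than $P$, and the first $P$ rounds serve every demand.

Repeat these rounds forever, and consider time $kP+t$ with $k\ge1$ and $0\le t<P$. If $(0,t]$ serves $d$, its latency is $l_d^t$. Otherwise $l^t_d=t$ and its latency is at most $l_d^t+l_d^P$. The triangle inequality gives the bound. The new latencies are periodic from time $P$ on, so the first $P$ rounds form a certificate that can be checked in polynomial time.
\end{proof}

With a single root we can do better, because the nodes close to the root can be refreshed more often than the others.

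\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $b=\lceil B/13\rceil$. Keep only the calls of the broadcast that inform a new node, so that they form a tree. The \emph{core} consists of the nodes informed by time $b$. The other nodes form subtrees hanging from the core, which we call \emph{branches}. A branch is \emph{early with index $z$} if its top node is informed at time $b+z$, and \emph{late with index $z$} if its top node is informed at time $7b+z$, where $1\le z\le6b$. A core node has at most one branch of each kind and index.

Divide time into frames of $6b$ rounds. The first $b$ rounds of frame $f$ replay the first $b$ rounds of the broadcast. Then each core node calls the tops of its early branches with $z\equiv f\pmod2$ and of its late branches with $z\equiv f\pmod3$. It does so in consecutive rounds, in order of index, with ties going to the early branch. These are at most $3b+2b$ calls, so they fit in the frame. Whenever its top is called, a branch immediately replays its own part of the broadcast. The period is $36b$.

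An early branch of index $z$ has position at most $\lceil z/2\rceil+\lceil(z-1)/3\rceil\le z$ in the calling order, and its replay takes at most $12b-z$ rounds. Consecutive calls to its top are more than $12b-z$ rounds apart, so there is no conflict. It is fully informed within $13b$ rounds of the start of every second frame, which gives latency at most $12b+13b$.

A late branch has position at most $\lceil z/2\rceil+\lceil z/3\rceil\le z+1$, and its replay takes at most $6b-z$ rounds. Again there is no conflict. It is fully informed within $7b+1$ rounds of the start of every third frame. From any time, such a frame starts within $18b-1$ rounds, so its latency is at most $25b$. Core nodes have latency at most $7b$.

For the lower bound, attach to the root paths with $1,2,\dots,B$ nodes. Calling the longest first gives broadcast time $B$. If the maximum latency is $L$, the root must call the path with $j$ nodes once in every $L-j+1$ rounds. Hence
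\[
1\ge\sum_{j=1}^B\frac1{L-j+1}\ge\ln\frac{L+1}{L+1-B},
\]
which gives $L+1\ge eB/(e-1)$.
\end{proof}

\section{Encoding a Computation by Words}\label{sec:words}

Both lower bounds start from a directed graph $H$ on $\{0,1\}^\ell$ that has at least one arc and whose arc relation is given by a circuit. We use two facts about such graphs.

First, deciding whether $H$ has a cycle is PSPACE-hard. Take a deterministic polynomial-space machine that always halts, and let a vertex be a configuration together with a sufficiently long counter. An arc either makes one step and increments the counter without overflow, or leads from an accepting configuration to the initial configuration with counter $0$. There is a cycle exactly when the machine accepts.

Second, the graph with arcs $y\to y+1\bmod2^\ell$ has a circuit of size polynomial in $\ell$, and its only cycle has length $2^\ell$.

\paragraph{Tests.} A \emph{row} assigns a bit to each of a set of \emph{variables}. A \emph{test} is a predicate on a pair of rows $(x,x')$ that reads $(x(v),x'(v))$ for some variables $v$. The next lemma is a standard use of PCPs of proximity, and we prove it in Appendix~\ref{app}.

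\begin{lemma}\label{lem:tests}
There are absolute constants $d_0$ and $\gamma_0\in(0,1)$ such that from $H$ we can construct in polynomial time a set of variables and a list of tests with the following properties. Each test reads between $1$ and $d_0$ variables, and each variable is read by between $1$ and $d_0$ tests. Each row $x$ has a decoding $y(x)\in V(H)$, and:
\begin{enumerate}[(a)]
\item Some pair of rows passes all tests. If $H$ has a cycle, there are rows $x_0,x_1,\dots$ such that every pair $(x_k,x_{k+1})$ passes all tests.
\item If $(x,x')$ fails at most a $\gamma_0$ fraction of the tests, then $(y(x),y(x'))$ is an arc of $H$.
\end{enumerate}
\end{lemma}

\paragraph{Checks.} Fix an integer $K\ge2$ and a number $\alpha\in(0,1)$. Set $R=4K^2$ and $\gamma=\gamma_0/(4KR)$. Place on the tests a regular expander of constant degree whose nontrivial normalized eigenvalues have square less than $\alpha\gamma/R$. Such multigraphs can be built in polynomial time on any number of vertices~\cite{dinur,hlw}. Each vertex gives a \emph{check}, namely the set of its neighbors. By the expander mixing lemma~\cite{hlw},
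\begin{equation}\label{eq:cover}
\text{any $\alpha/R$ fraction of the checks covers all but a $\gamma$ fraction of the tests.}
\end{equation}
A check reads the variables that its tests read. Each check reads $O(1)$ variables, and each variable is read by at least one and at most $O(1)$ checks. These constants depend on $K$ and $\alpha$.

\paragraph{Words and patterns.} A \emph{letter} is an element of $\mathbb Z_R\times\{0,1\}^2$, and its first entry is its \emph{clock}. The \emph{tape} of a bit sequence $b_0,b_1,\dots$ has at position $\tau\ge0$ the letter
\[
(\tau\bmod R,\ b_k,\ b_{k+1}),\qquad k=\lfloor\tau/R\rfloor.
\]
A \emph{word} consists of $K$ consecutive letters of some tape. Its letters are distinct, and its \emph{phase} is the clock of its first letter.

A \emph{pattern} of a check assigns a word to each variable that the check reads. These words must have the same phase, and the bit pairs in their first letters must pass all tests of the check. Every check has at least one and at most $O(1)$ patterns.

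If $H$ has a cycle, take the rows from Lemma~\ref{lem:tests}(a) and give each variable $v$ the tape of $x_0(v),x_1(v),\dots$. We call these the \emph{intended tapes}. For every $f\ge0$ and every check, their positions $f,\dots,f+K-1$ form a pattern.

\paragraph{Heights.} Consider a sequence of words in which consecutive words share a letter. Consecutive phases then differ cyclically by less than $K$. So the phases lift to integers $h_j$ with $|h_{j+1}-h_j|<K$, uniquely up to a common multiple of $R$. We call $h_j$ the \emph{height} of the $j$-th word, and we give its $i$-th letter height $h_j+i-1$. A letter shared by consecutive words has the same height in both, since $2K<R$.

\begin{definition}
A \textbf{transcript} gives a set $A_j(v)$ of words for every $j\ge1$ and every variable $v$. It is \textbf{valid} if the following hold for all $j$ and $v$.
\begin{enumerate}[(C1)]
\item At least an $\alpha$ fraction of the checks have a pattern whose word for each variable $u$ lies in $A_j(u)$.
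\item Any two words in $A_j(v)\cup A_{j+1}(v)$ share a letter.
\item If $w_i\in A_i(v)$ for $j\le i\le j+2K$, then some $w_i$ has greater height than $w_j$.
\end{enumerate}
\end{definition}

Each of our two networks will turn a fresh schedule into a valid transcript. The following lemma then finishes the argument.

\begin{lemma}\label{lem:decode}
If there is a valid transcript, then $H$ has a cycle. If in addition $A_{j+P}(v)=A_j(v)$ for all $j$ and $v$, then $H$ has a cycle of length at most $P$.
\end{lemma}

\begin{proof}
For each $j$, choose a phase $\varphi_j$ that is shared by the patterns in (C1) of at least an $\alpha/R$ fraction of all checks. Call a test \emph{good at $j$} if its variables $v$ have words in $A_j(v)$ of phase $\varphi_j$ whose first letters pass it. By \eqref{eq:cover}, all but a $\gamma$ fraction of the tests are good at $j$.

Since $(2K+1)\gamma<1$, some test is good at all of $j,\dots,j+2K$. By (C2), the phases $\varphi_j$ therefore lift to heights $h_j$ with $|h_{j+1}-h_j|<K$. By (C3), every $h_j$ is exceeded within the next $2K$ indices. Iterating this statement gives
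\begin{equation}\label{eq:advance}
h_{j'}\ \ge\ h_j+\Big\lfloor\frac{j'-j}{2K}\Big\rfloor-2K^2\qquad\text{for all }j'\ge j.
\end{equation}

For large $k$, let $j_k$ be the first index with $h_j\ge kR+R/2$. Then $h_{j_k}<kR+R/2+K$, and \eqref{eq:advance} gives $j_{k+1}-j_k<4KR$.

Regard the two bits of a letter with height in $[kR,(k+1)R)$ as bit $k$ and bit $k+1$. A word of height $h_{j_k}$ lies entirely in this range, so all its letters carry the same two bits. By (C2), all words of phase $\varphi_{j_k}$ in $A_{j_k}(v)$ thus agree on bit $k$. Let $x_k(v)$ be this bit, or $0$ if there is no such word.

All but a $4KR\gamma=\gamma_0$ fraction of the tests are good at every $j\in[j_k,j_{k+1}]$. Fix such a test and a variable $v$ that it reads, and let $w_j\in A_j(v)$ be the witnessing words. By \eqref{eq:advance} and $R/2=2K^2$, all letters of these words have heights in $[kR,(k+2)R)$. So every one of these letters carries bit $k+1$. Consecutive words share a letter, and hence all the words agree on this bit. The first letter of $w_{j_k}$ therefore carries $(x_k(v),x_{k+1}(v))$, so $(x_k,x_{k+1})$ passes the test. By Lemma~\ref{lem:tests}(b), the decodings $y(x_k)$ form an infinite walk in $H$.

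In the periodic case, choose $\varphi_j$ periodically. Then $h_{j+P}-h_j=qR$ for an integer $q$ that does not depend on $j$. We have $q\ge1$ by \eqref{eq:advance}, and $qR<PK$. For large $k$ it follows that $j_{k+q}=j_k+P$ and $x_{k+q}=x_k$. So $H$ has a closed walk of length $q\le P$.
\end{proof}

\section{The Factor 2 Is Optimal with Many Sources}

In this section we prove Theorem~\ref{th:multi}.

\subsection{Overview of Techniques}

\paragraph{Hubs play words.} Each variable is represented by many star centers, called hubs, and each letter by a block of their edges. Playing a letter means using almost all edges of its block, which occupies the hubs for about one unit of time. A demand belongs to a check and has one route for each pattern. The route passes through randomly chosen edges of the pattern's blocks, in order. If no pattern is played during a window of time, then almost all demands of the check go unserved. This is why the bound holds for the average.

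\paragraph{Overlap forces progress.} The intended schedule plays one letter per unit and has latency about $K$ units. A schedule with latency just under $2K$ units must play a word in every window of that length. Two such words do not fit side by side, so the words in consecutive windows must share actual calls. If the words never advanced along the tape, this sharing would tie all later windows to one fixed moment, which is impossible.

\paragraph{No shortcuts.} Information can also travel along the routes of other demands, in either direction. We make the routes as long as the intended timetable permits, and we let them meet only in a structure of large girth. Any detour is then almost twice as long as a route.

\subsection{Preliminaries}

We need one combinatorial object of constant size. Its existence is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:template}
For all positive integers $\chi,m$ and all $\eta,\beta\in(0,1)$, there are integers $Q$ and $\Delta\ge m$ with the following property. For all sufficiently large $T$ and all $g$, there are an integer $N$ and families $F_1,\dots,F_\chi$ of equal positive size. Each member of a family consists of $m$ groups of $Q$ entries from $\Omega=[N]\times[T]$, and:
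\begin{enumerate}[(i)]
\item For each family, each $i\in[m]$ and each $X\subseteq\Omega$ with $|X|\ge\eta|\Omega|$, the $i$-th group misses $X$ in at most a $\beta$ fraction of the members.
\item Each element of $\Omega$ occurs at most $\Delta$ times over all families.
\item Within a member, the second coordinates of the entries differ pairwise by more than $\Delta$.
\item Join each member to $u\in[N]$ once for each of its entries $(u,q)$. This bipartite multigraph has no cycle of length at most $g$, where parallel edges count as a cycle.
\end{enumerate}
\end{lemma}

Fix $\eps\in(0,1)$ and choose the parameters in the following order.
\begin{itemize}
\item Take $K$ large in terms of $\eps$. Put $M=\lfloor(2-\eps/2)K\rfloor$ and $\eta=1/K$. In particular, we require $M/(K+2)>2-\eps$ and $M+4\le(2-\eps/4)K$.
\item Build the checks of Section~\ref{sec:words} with $\alpha=\eps/2$. Color them with $\chi=O(1)$ colors so that checks reading a common variable get different colors.
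\item A \emph{slot} of a check is a triple $(\pi,v,i)$, where $\pi$ is a pattern, $v$ is a variable that the check reads, and $i\in[K]$. Let $m=O(1)$ bound the number of slots of a check, and put $\beta=\eps/(2m)$.
\item Obtain $Q$ and $\Delta$ from Lemma~\ref{lem:template}. Take $T\ge2mQ\Delta$ large, and put
\[
U=2T+2\Delta,\qquad L=(K+2)U,\qquad W=2TM.
\]
For large $T$ we have $W\ge(2-\eps)L$.
\item Obtain $N$ and the families from Lemma~\ref{lem:template} with $g=W$.
\end{itemize}
All these parameters, and the families, depend only on $\eps$.

\subsection{Constructing the Network}

\paragraph{Hubs and lines.} Each variable $v$ has $N$ \emph{hubs} $(v,u)$, $u\in[N]$. For each letter $a$ and each $q\in[T]$, hub $(v,u)$ has two neighbors of its own, an \emph{entry leaf} and an \emph{exit leaf}. The two-edge path from the entry leaf through the hub to the exit leaf is a \emph{line}. The lines for $v$ and $a$ form the \emph{block} $(v,a)$, and they are indexed by the pairs $(u,q)\in\Omega$.

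\paragraph{Demands and routes.} A check of color $j$ has one demand for each member of $F_j$, with a new source and a new sink. Assign the slots of the check to distinct group positions in $[m]$. For a given demand, the group of slot $(\pi,v,i)$ selects $Q$ lines in the block $(v,a)$, where $a$ is the $i$-th letter of the word that $\pi$ gives to $v$. A selected line with index $(u,q)$ gets the \emph{nominal time}
\[
\theta=(i-1)U+\Delta+2q-1.
\]
For each pattern $\pi$, the demand has a \emph{route}. It runs from the source to the sink through all lines selected by the slots of $\pi$, in order of nominal time, crossing each from entry to exit. The source, these lines and the sink are joined in order by new paths, called \emph{links}.

\paragraph{Lengths of the links.} At most $\Delta$ links end at any node. At a leaf this follows from (ii) and the coloring, and at a source or sink it follows from $m\le\Delta$. Label the links at each such node by distinct numbers $s\in[\Delta]$. The labels at its two ends determine the nominal rounds in which a link starts and ends:
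\begin{center}
\begin{tabular}{ll}
leaving the source: & starts in round $1-s$,\\
entering a line of nominal time $\theta$: & ends in round $\theta-s$,\\
leaving a line of nominal time $\theta$: & starts in round $\theta+1+s$,\\
entering the sink: & ends in round $KU+s$.
\end{tabular}
\end{center}
Every link starts before it ends. Between two lines with the same $i$, this follows from (iii). In the other cases, it follows because the rounds $\theta-\Delta,\dots,\theta+1+\Delta$ lie in $((i-1)U,iU]$. Give the link one edge for each nominal round from its start to its end, inclusive. The two edges of a line have nominal rounds $\theta$ and $\theta+1$.

A route spans at least $KU+2$ nominal rounds. It skips fewer than $\Delta$ of them at each of its at most $2mQ$ leaves. Hence
\begin{equation}\label{eq:long}
\text{every route has at least $(2K-1)T+2$ edges.}
\end{equation}
The network has bounded degree and $O(1)$ nodes per variable and check.

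\begin{lemma}\label{lem:complete}
If $H$ has a cycle, then $\opt_\infty\le L$.
\end{lemma}

\begin{proof}
Use each edge of a link in all rounds congruent to its nominal round modulo $U$. In the rounds $(fU,(f+1)U]$, each hub of $v$ works on the letter at position $f$ of the intended tape of $v$. For each $q\in[T]$, it calls the entry leaf of that letter's line $q$ in round $fU+\Delta+2q-1$, and the exit leaf in the next round. Each hub makes at most one call per round. At every other node, the incident edges have distinct residues modulo $U$. So every round is a matching.

Any window $(t,t+L]$ contains $(fU-\Delta,(f+K)U+\Delta]$ for some $f\ge0$. Positions $f,\dots,f+K-1$ of the intended tapes form a pattern of every check. In each demand, the route of that pattern is traversed on its nominal timetable shifted by $fU$.
\end{proof}

\subsection{Ruling Out Shortcuts}

\begin{lemma}\label{lem:paths}
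Every simple path with at most $W$ edges from the source of a demand to its sink is one of that demand's routes.
\end{lemma}

\begin{proof}
Form the bipartite multigraph $I$ on demands and hubs, with one edge for each line selected by a demand. Map each demand to its family member and each hub $(v,u)$ to $u$. This sends $I$ into the multigraph of (iv). The map is injective on the edges at each demand. It is also injective on the edges at each hub, because the checks reading a variable have distinct colors. A cycle of $I$ thus maps to a closed walk that never backtracks, and such a walk contains a cycle. So $I$ has no cycle of length at most $W$. In particular, a demand selects at most one line at any hub.

Let $Z$ be a simple path as in the statement, for a demand $d$. Project each leaf to its hub, and project the source, the sink and the interior nodes of the links of each demand to that demand. Then $Z$ becomes a closed walk in $I$ of length at most $W$. The edges of this walk form a tree, which we root at $d$.

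If the tree contains no other demand, then $Z$ uses only links of $d$. It can then pass through a hub only along the line that $d$ selects there, so $Z$ is a route.

Otherwise, let $d'$ be a deepest demand in the tree, and let $h$ be its parent hub. Consider a part of $Z$ that leaves the leaves of $h$ through a link of $d'$, up to its first return to them. There are no demands below $d'$, so this part uses only links and lines of $d'$. It joins the two leaves of the line of $d'$ at $h$ while avoiding $h$. The routes of $d'$ are internally disjoint paths with common ends. So this part consists of one entire route together with all but two edges of another. By \eqref{eq:long}, it has more than $2T(2K-1)\ge W$ edges, a contradiction.
\end{proof}

\subsection{From Fresh Schedules to Transcripts}

Fix an arbitrary schedule.

\begin{definition}
A variable $v$ \textbf{plays a letter} $a$ in an interval if at least $(1-\eta)NT$ lines of the block $(v,a)$ have both edges used in that interval. It \textbf{plays a word} in an interval if the interval can be cut into $K$ consecutive pieces so that the $i$-th letter is played in the $i$-th piece. A pattern is played if each of its words is played by its variable.
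\end{definition}

\begin{lemma}\label{lem:played}
If no pattern of a check is played in $(t,t+W]$, then this window serves at most an $\eps/2$ fraction of the check's demands.
\end{lemma}

\begin{proof}
Fix a pattern $\pi$. Choose a variable $v_\pi$ that does not play its word $a_1\cdots a_K$. Put $t_0=t$, and let $t_i$ be the first time such that $v_\pi$ plays $a_i$ in $(t_{i-1},t_i]$, or $\infty$ if there is none. Then $t_K>t+W$. Let $X_{\pi,i}$ be the set of lines in the block $(v_\pi,a_i)$ that do not have both edges used in rounds strictly between $t_{i-1}$ and $t_i$. By the choice of $t_i$, we have $|X_{\pi,i}|\ge\eta NT$.

By (i), all but an $m\beta=\eps/2$ fraction of the check's demands have the following property: for all $\pi$ and $i$, the slot $(\pi,v_\pi,i)$ selects a line in $X_{\pi,i}$. Consider such a demand and a message that follows its route for $\pi$ after time $t$. The message crosses one line from each of $X_{\pi,1},\dots,X_{\pi,K}$, in this order. By induction, it enters the $i$-th of these lines in a round after $t_{i-1}$, and therefore leaves it no earlier than round $t_i$. So it arrives after $t+W$. By Lemma~\ref{lem:paths}, no other path can serve the demand within the window.
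\end{proof}

Let $I_j=(2Tj,\,2Tj+W]$, and let $A_j(v)$ be the set of words that $v$ plays in $I_j$. The next lemma holds for every schedule.

\begin{lemma}\label{lem:progress}
If $K$ is large enough in terms of $\eps$, this transcript satisfies (C2) and (C3).
\end{lemma}

\begin{proof}
Playing a letter takes at least $b=\lceil2(1-\eta)NT\rceil$ calls in its block. The interval $I_j\cup I_{j+1}$ has $2T(M+1)$ rounds, so the hubs of $v$ make at most $2TN(M+1)$ calls in it. Note that
\begin{equation}\label{eq:capacity}
\frac{2TN(M+1)}{b}\ \le\ \frac{M+1}{1-\eta}\ \le\ M+4\ \le\ (2-\eps/4)K.
\end{equation}
So fewer than $2K$ distinct letters are played in this interval, which proves (C2).

For (C3), suppose that the words $w_i\in A_i(v)$ have heights $h_i\le h_j$ for all $j\le i\le j+M$. Since $M\le2K$, it suffices to derive a contradiction.

\emph{Marking calls.} For each clock $\tau\in\mathbb Z_R$, list chronologically all calls in the blocks $(v,a)$ where $a$ has clock $\tau$, breaking ties arbitrarily. Mark every $b$-th call of this list, starting at a uniformly random offset that is chosen independently for each $\tau$. Any interval in which a letter with clock $\tau$ is played contains $b$ consecutive calls of the list. So it contains a mark with clock $\tau$.

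The number of marks with a given clock in a fixed interval is an integer constant plus a Bernoulli variable. These variables are independent for different clocks. By \eqref{eq:capacity}, the expected total number of marks in $I_i\cup I_{i+1}$ is at most $(2-\eps/4)K$. By the Chernoff bound, this total reaches $2K$ with probability $e^{-\Omega(\eps^2K)}<1/(2K)$. We may therefore fix the offsets so that $I_i\cup I_{i+1}$ contains fewer than $2K$ marks for every $i$ with $j\le i<j+M$.

\emph{Chains of marks.} The \emph{successor} of a mark with clock $\tau$ is the first mark with clock $\tau+1$ in a strictly later round. Define chain $i$ by taking the first mark in $I_i$ whose clock is the phase of $w_i$, and then following successors $K-1$ times. Cut $I_i$ into the pieces in which $w_i$ is played. By induction, the $s$-th mark of the chain exists and comes no later than the end of the $s$-th piece. So chain $i$ consists of $K$ distinct marks in $I_i$.

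Give these marks the heights $h_i,\dots,h_i+K-1$. Chains $i$ and $i+1$ must share a mark, because their intervals together contain fewer than $2K$ marks. A shared mark has the same height in both chains.

\emph{All chains lead to one mark.} Let $z$ be the last mark of chain $j$, and let $h^*=h_j+K-1$ be its height. By assumption, every mark of every chain has height at most $h^*$. We claim that each mark of height $y$ in these chains reaches $z$ after exactly $h^*-y$ successor steps.

This holds for chain $j$. If it holds for chain $i$, then it holds for a mark shared with chain $i+1$. The earlier marks of chain $i+1$ lead to the shared mark. The later ones are its iterated successors and have height at most $h^*$, so they lie on its way to $z$. This proves the claim.

In particular, the marks of chain $j+M$ occur no later than $z$. But $z$ lies in $I_j$, which ends before $I_{j+M}$ begins. This is a contradiction.
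\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Suppose that a schedule has $\cost_1\le(1-\eps)W$. By Markov's inequality, every window $I_j$ serves at least an $\eps$ fraction of the demands. All checks have the same number of demands. So by Lemma~\ref{lem:played}, at least an $\eps/2$ fraction of the checks have a pattern played in $I_j$. This is (C1), and by Lemma~\ref{lem:progress} the transcript is valid. If the schedule has period $P$, then so does the transcript.

By Lemma~\ref{lem:decode}, $H$ has a cycle, and in the periodic case it has one of length at most $P$. Conversely, Lemma~\ref{lem:complete} gives $\opt_\infty\le L$ whenever $H$ has a cycle. Note that $(1-\eps)W\ge(2-3\eps)L$.

The two choices of $H$ at the start of Section~\ref{sec:words} now give (a) and (b), with $3\eps$ in place of $\eps$. For (b), the period must be at least $2^\ell$, and $n$ is polynomial in $\ell$.
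\end{proof}

\section{A Lower Bound with a Single Root}

We now prove Theorem~\ref{th:rooted}. With a single source, fresh information at any node is useful to all its neighbors, so large girth no longer prevents relaying. Instead, we separate the nodes that represent checks by long paths. This costs part of the gap.

\subsection{Constructing the Network}

Fix a large integer $\kappa$. Build the checks of Section~\ref{sec:words} with $K=6\kappa$ and $\alpha=1/2$, and put $\eta=1/(3K)$. By repeating entries, let every check list exactly $m$ patterns and $\rho$ variables, where $m$ and $\rho$ are constants.

Let $\lambda$ be the larger of $\lceil\log_2(\text{number of variables})\rceil$ and a sufficiently large constant, and put $T=\lambda^3$. Asymptotic notation in this section refers to $\lambda\to\infty$ with $\kappa$ fixed. A \emph{cable} is a path with $T$ edges. Longer paths are made by joining cables end to end, and the endpoints of cables are called \emph{joints}.

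\begin{itemize}
\item Each variable $v$ has one \emph{hub}. The hub has $T$ neighbors, called \emph{leaves}, for each letter that occurs in a word given to $v$ by some pattern.
\item For each check, create a \emph{junction} for every way of assigning a triple $(v,i,q)$ to each of its $m$ listed patterns. Here $v$ ranges over the $\rho$ listed variables, $i\in[K]$ and $q\in[T]$.
\item Each triple of a junction \emph{selects} the $q$-th leaf of $v$ for the $i$-th letter of $v$'s word in that pattern. It also contributes a \emph{feeder}, a path of $10\kappa-i$ cables ending at the junction. Each leaf is the root of a balanced binary tree whose tips are the far ends of the feeders that select it.
\item Each junction has a pendant \emph{tail} of $\kappa$ cables.
\item Each joint of a feeder that is at least $\kappa$ cables from its junction is the end of its own \emph{backup}, a path of $11\kappa$ cables.
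\item The root $r$ is the root of a balanced binary tree whose tips are the hubs and the other ends of the backups.
\end{itemize}

Each check has $(\rho KT)^m$ junctions. The network has polynomial size, with $O(T)$ nodes per junction, and all its binary trees have depth $O(\lambda)$. Put $L=(11\kappa+2)T$.

\begin{lemma}\label{lem:rcomplete}
If $H$ has a cycle, then $\opt_\infty\le L$.
\end{lemma}

\begin{proof}
Call the tree edges and the two end edges of each cable \emph{slow}. Use the remaining edges of each cable alternately in odd and even rounds. This moves information along them at unit speed in both directions.

The slow edges form a graph of bounded degree, so they have a proper coloring with $\chi=O(1)$ colors. Use an edge of color $s$ either in the rounds congruent to $2s-1$ modulo $2\lambda$ or in those congruent to $2s$. An end edge of a cable takes the option that avoids its neighboring edge inside the cable. Information then crosses a cable in $T+O(\lambda)$ rounds and a binary tree in $O(\lambda^2)=o(T)$ rounds.

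Hubs and leaves are idle in all rounds outside the residues $1,\dots,2\chi$. Divide time into frames that each contain $T$ such rounds, so that a frame has length $(1+o(1))T$. In frame $f$, each hub calls the $T$ leaves of the letter at position $f$ of its intended tape.

Follow the root's information from a time $t$. It reaches all hubs and the starts of all backups within $o(T)$ rounds. The next $K$ full frames spell a pattern of every check. Consider a junction and its triple $(v,i,q)$ for that pattern. The selected leaf is informed by time $t+(i+1+o(1))T$, so the junction is informed by time $t+(10\kappa+1+o(1))T$. From there the information covers the tail and the last $\kappa$ cables of each feeder by time $t+(11\kappa+1+o(1))T$.

The backups are fully traversed by time $t+(11\kappa+o(1))T$. Every remaining node is within one cable or one binary tree of the end of a backup. So all nodes are informed by time $t+L$.
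\end{proof}

\subsection{From Fresh Schedules to Transcripts}

Fix an arbitrary schedule. Call a word \emph{prompt} for $v$ at time $t$ if, for each $i\in[K]$, the hub of $v$ calls at least $(1-\eta)T$ distinct leaves of the word's $i$-th letter during $(t,\,t+(i+2\kappa-1)T]$. A pattern is prompt if all its words are. Let $A_j(v)$ be the set of words that are prompt for $v$ at time $4\kappa Tj$.

\begin{lemma}\label{lem:rprogress}
This transcript satisfies (C2) and (C3).
\end{lemma}

\begin{proof}
The calls that witness the words of $A_j(v)\cup A_{j+1}(v)$ lie in an interval of $(12\kappa-1)T$ rounds. Two words without a common letter would need $12\kappa(1-\eta)T>(12\kappa-1)T$ calls. This proves (C2).

For (C3), let $w\in A_j(v)$ and $w'\in A_{j+1}(v)$ have heights $h$ and $h'$. We show that $h'>h$. Suppose that $h'\le h$, and measure time in units of $T$ from $4\kappa Tj$. Consider three sets of witnessing calls:
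\begin{itemize}
\item those for the first $2\kappa$ letters of $w$, which lie in $(0,4\kappa-1]$;
\item those for the last $4\kappa$ letters of $w$, which lie in $(0,8\kappa-1]$;
\item those for the first $2\kappa$ letters of $w'$, which lie in $(4\kappa,8\kappa-1]$.
\end{itemize}
The first and third sets occur at different times. The letters of the second set have heights in $[h+2\kappa,h+K)$, while those of the other two have heights in $(h-K,h+2\kappa)$. Since $2K<R$, these two ranges give different clocks. The three sets are therefore disjoint. So the hub makes at least $8\kappa(1-\eta)T>(8\kappa-1)T$ calls in $(8\kappa-1)T$ rounds, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rlate}
There is $\mu>0$, depending only on $\kappa$, such that the following holds. If fewer than half of the checks have a prompt pattern at a time $t\ge1$, then at least $\mu n$ nodes have latency greater than $(13\kappa-2)T$ at time $t+(13\kappa-2)T$.
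\end{lemma}

\begin{proof}
Consider a simple path from $r$ to a junction with fewer than $12\kappa T$ edges. It cannot traverse a backup, since both ends of a backup are at distance at least $\kappa T$ from every junction. Without backups, a junction can be entered or left only along a whole feeder, apart from its dead-end tail. Every feeder has at least $4\kappa T$ edges. Passing through another junction would take three feeders, which is too long.

So the path contains exactly one feeder, and it enters that feeder's tree through the edge from a hub to the selected leaf. Hence, if $(t,t+(12\kappa-1)T]$ serves a junction, then for one of its triples $(v,i,q)$ the hub calls the selected leaf during $(t,t+(i+2\kappa-1)T]$.

Take a check with no prompt pattern. For each of its patterns, at least an $\eta/(\rho K)$ fraction of the triples miss this deadline. So at least an $(\eta/(\rho K))^m$ fraction of its junctions are not served by $(t,t+(12\kappa-1)T]$. The last $T$ nodes on the tail of such a junction are not served by $(t,t+(13\kappa-2)T]$. All checks have the same number of junctions, and there are $O(T)$ nodes per junction. The lemma follows.
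\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rooted}]
Choose $\kappa$, and then $p_0$, so that
\[
\mu^{1/p_0}\cdot\frac{13\kappa-2}{11\kappa+2}>\frac{13}{11}-\eps.
\]
Suppose that $p\ge p_0$ and that a schedule has $\cost_p\le(\frac{13}{11}-\eps)L$. Then Lemma~\ref{lem:rlate} gives (C1), and Lemma~\ref{lem:rprogress} gives (C2) and (C3). If the schedule has period $P$, then so does the transcript. Parts (a) and (b) now follow from Lemmas~\ref{lem:decode} and~\ref{lem:rcomplete}, exactly as in the proof of Theorem~\ref{th:multi}.
\end{proof}

\section{Open Problems}

For MaxRVC, the best asymptotic factor attainable with polynomial periods lies between $13/11$ and $25/13$. The worst asymptotic ratio of MaxRVC to broadcast time lies between $e/(e-1)$ and $25/13$. We have not determined either constant. Every broadcast tree of time $B$ is contained in the binomial tree of order $B$, so the second constant is a question about binomial trees alone.

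Our rooted lower bound needs a large $p$, and it says nothing about AvgRVC. With many sources, a route through many hubs makes almost all demands fail together. With one root, our construction makes only a small constant fraction of the nodes fail. Does AvgRVC always have $(1+\eps)$-optimal schedules of polynomial period? The same question is open for both rooted objectives on trees.

\appendix
\section{Proofs of the Two Auxiliary Lemmas}\label{app}

We use PCPs of proximity in the following form~\cite{bghsv,dr}. For every $\delta>0$ there are constants $q$ and $\gamma_1>0$ and a polynomial-time algorithm with the following behavior. Given a Boolean circuit $\Phi$ on variables $X$, it outputs a list of constraints on $X$ and on new Boolean variables $Y$, each reading at most $q$ variables. Every satisfying assignment of $\Phi$ extends to an assignment that satisfies all the constraints. Every assignment that violates at most a $\gamma_1$ fraction of the constraints agrees with some satisfying assignment of $\Phi$ on at least a $1-\delta$ fraction of $X$.

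\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $E$ be an explicit binary linear code for $\ell$-bit strings with polynomial length and constant relative distance $\delta_0$~\cite{justesen}. Let $\Phi$ accept exactly the strings $(E(y),E(y'))$ for which $(y,y')$ is an arc of $H$. This circuit has polynomial size, since codewords of a linear code can be recognized and inverted efficiently. Apply the PCP of proximity with $\delta=\delta_0/5$.

Let a row consist of a code part and a proof part. Each constraint becomes a test that takes $X$ from the code parts of $x$ and $x'$, and takes $Y$ from the proof part of $x$. Decode a row to the message of a codeword nearest to its code part, with a fixed rule for ties.

For (a), follow an arc or an infinite walk of $H$, and store in each row the proof for its outgoing arc. For (b), suppose that at most a $\gamma_1$ fraction of the tests fail. Then the two code parts are each within relative distance $2\delta<\delta_0/2$ of the encoded ends of an arc, so they decode to those ends.

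It remains to bound how often each variable is read, which we do by expander replacement~\cite{py}. Let $m_0$ be the number of tests, and assume that each reads at least one variable. Delete the variables that no test reads, and treat them as $0$ when decoding. Replace every other variable by one copy for each test that reads it. Place a constant-degree graph of edge expansion at least $1$ on these copies. For each of its edges, add a test that the two copies agree in both rows. There are now $O(m_0)$ tests, and (a) is preserved.

Decode a new row by first taking the majority of the copies of each variable, with a fixed rule for ties. Suppose that a pair of new rows fails at most a $\gamma_0$ fraction of the new tests. By expansion, only $O(\gamma_0m_0)$ copies disagree with their majority in either row. Each copy is read by one original test, so the majority rows fail $O(\gamma_0m_0)$ original tests. For a small enough constant $\gamma_0$ this is at most $\gamma_1m_0$, which proves (b).
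\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
Choose $Q$ with $(1-\eta)^Q\le\beta/4$, and let $D=\lceil12/\beta\rceil$. Sample $2D|\Omega|$ members for each family, choosing all entries independently and uniformly from $\Omega$.

Fix a family, a group position $i$ and a set $X$ as in (i). The expected number of members whose $i$-th group misses $X$ is at most $\beta D|\Omega|/2$. By the Chernoff bound, this number exceeds $\beta D|\Omega|$ with probability at most $e^{-\beta D|\Omega|/6}\le e^{-2|\Omega|}$. There are at most $\chi m2^{|\Omega|}$ choices. So with probability tending to $1$ as $N\to\infty$, none of these numbers exceeds $\beta D|\Omega|$.

Next we bound the probability that a fixed member takes part in a violation of (ii), (iii) or (iv).
\begin{itemize}
\item For a fixed entry, the expected number of other entries equal to it is at most $2\chi DmQ$. By Markov's inequality, the member contains an element occurring more than $\Delta$ times with probability at most $2\chi D(mQ)^2/\Delta$.
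\item The member violates (iii) with probability at most $(mQ)^2(2\Delta+1)/T$.
\item A cycle of length $2j$ is specified by $j$ members and two entries in each. It requires $j$ independent equalities of first coordinates. The expected number of such cycles is therefore at most $(2\chi DT(mQ)^2)^j$, which does not depend on $N$. By symmetry, the probability that the member lies on a cycle of length at most $g$ tends to $0$ as $N\to\infty$.
\end{itemize}
Choose $\Delta\ge m$, then $T$, and then $N$ large enough that each of these three probabilities is at most $1/(30\chi)$. The expected number of offending members is then at most $D|\Omega|/5$. So with probability at least $4/5$, there are at most $D|\Omega|$ of them.

Fix an outcome in which this bound and the bounds from the second paragraph all hold. Delete the offending members, and trim each family to exactly $D|\Omega|$ members. The remaining families satisfy (i)--(iv).
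\end{proof}

\end{document}
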